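# Mendelian Randomization without Valid Instruments: Identification and Minimax Rates under Sign-Concordant Pleiotropy

Claude

*Autonomous unpublished manuscript*

## Abstract

Mendelian randomization estimates causal effects from genetic summary statistics. Population heterogeneity and correlated pleiotropy both threaten its validity. We show that the first can resolve the second. Suppose that the exposure and outcome associations of $p$ variants are available in two populations and that, with at most $s$ exceptions, no direct effect changes sign between them. For $s=0$, this identifies the causal effect for generic bounded effect distributions. Every instrument may be invalid, and the direct effects may depend arbitrarily on instrument strength. We construct finite-sample confidence sets. For bounded effects, under a crossing condition that quantifies heterogeneity, we also obtain minimax rates. With instrument strength $\kappa\ge2$ and arbitrarily dependent sub-Gaussian errors, the rate is $(s+1)/p+\sqrt{\log\kappa/\kappa}$. With independent Gaussian errors of known variance, the rate at fixed $\kappa$ is $(s+1)/p+(\log\log p)^2/\log p$. If the Gaussian errors have an unknown within-population covariance, common to all variants, and $s=o(p)$, uniformly consistent estimation is possible exactly when $\kappa\ge p^{-o(1)}$. Under a support condition, the same principle identifies acyclic linear causal networks, including their directions.

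## 1 Introduction

Mendelian randomization (MR) uses genetic variants as instrumental variables. Let $\gamma_j$ and $\Gamma_j$ be the associations of variant $j$ with an exposure and an outcome, which genome-wide association studies (GWAS) estimate. The standard model is $\Gamma_j=\beta_0\gamma_j+\alpha_j$, where $\beta_0$ is the causal effect and $\alpha_j$ is a direct, or pleiotropic, effect. The hardest case is *correlated pleiotropy*, in which $\alpha_j$ depends on $\gamma_j$. The data cannot distinguish $(\beta_0,\alpha_j)$ from $(\beta_0+u,\alpha_j-u\gamma_j)$, so some restriction is unavoidable.

A second difficulty is that GWAS come from different populations. Tang, He and Yang (2026) allow the genetic effects in a treatment population (Tr) and an outcome population (Ou) to differ with no parametric link. Their MR-Wald estimator combines $\hat\gamma_j^{\rm Tr}$, $\hat\gamma_j^{\rm Ou}$ and $\hat\Gamma_j^{\rm Ou}$. They leave correlated pleiotropy open, and ask whether the fourth statistic, $\hat\Gamma_j^{\rm Tr}$, can bring greater robustness.

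We address these two questions together. Our restriction is *sign concordance*: the direct effect of a variant may change size between the populations in any way, but it does not change direction. This is motivated by evidence that genetic effects differ between the sexes mainly through amplification (Zhu et al., 2023).

Consider a variant whose exposure association has the same sign in both populations. Its two Wald ratios $\Gamma_j/\gamma_j=\beta_0+\alpha_j/\gamma_j$ then err on the same side of $\beta_0$. Hence *the causal effect cannot lie strictly between the two Wald ratios of the variant*. Each variant rules out an interval, and with enough heterogeneity the intervals cover every value except $\beta_0$. The information comes from invalid instruments, and none needs to be valid.

We make three contributions.

(i) We characterize the identified set and show that, without sign changes, it is generically a single point. If $\hat\Gamma^{\rm Tr}$ is missing, the same assumption identifies nothing.

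(ii) We construct confidence sets, called MR-Sign, with finite-sample coverage. For bounded effects satisfying a crossing condition, they attain the minimax rate at every instrument strength, both for arbitrarily dependent sub-Gaussian errors and for independent Gaussian errors of known variance. For an unknown common Gaussian covariance, we find the exact threshold for consistency.

(iii) We extend identification to acyclic networks, which may differ between the populations, under a condition on the support of the direct effects.

### 1.1 Prior works and our contribution

Most methods for invalid instruments restrict pleiotropy within one population. Some assume that direct effects are independent of instrument strength (Bowden et al., 2015). Mo and Zhao (2026) use independence and non-Gaussianity to identify bidirectional effects. Others require a majority or plurality of valid instruments (Kang et al., 2016; Hartwig et al., 2017; Guo, 2023; Burman et al., 2026), or a minority of confounded variants (Morrison et al., 2020). We impose none of these conditions.

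The closest work uses differences between subpopulations (van Kippersluis and Rietveld, 2018; Spiller et al., 2019; see also Tchetgen Tchetgen et al., 2021). It allows all instruments to be invalid, but requires their direct effects to be *equal* across environments while their exposure effects differ. We replace equality by agreement in sign. Sign restrictions have been used to bound instrumental variable estimands (Nevo and Rosen, 2012), and support restrictions to identify latent factors (Ahuja et al., 2023). Heurtebise et al. (2025) identify causal networks from several views, assuming independent disturbances across variables. To our knowledge, identification through sign concordance of pleiotropy, and its rates, are new.

Several of our tools are known. Inverting a count of large residuals resembles the searching method of Guo (2023). Inverting a mixture fit is the $F$-localization of Ignatiadis and Wager (2022). Bounding an unknown variance through moments follows Lindsay (1989). Our Gaussian lower bound uses moment matching (Lepski et al., 1999; Cai and Low, 2011), and related logarithmic factors occur in Carpentier and Verzelen (2019).

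### 1.2 Organization

Section 2 sets up the model. Section 3 treats identification and arbitrarily dependent errors, Section 4 weak instruments, and Section 5 networks. Section 6 gives an example, and Section 7 discusses limitations. All proofs are in the supporting materials.

## 2 Preliminary

### 2.1 Notation

The superscript $k\in\{{\rm Tr},{\rm Ou}\}$ labels the population. We write $\theta_j=(\gamma_j^{\rm Tr},\Gamma_j^{\rm Tr},\gamma_j^{\rm Ou},\Gamma_j^{\rm Ou})$ and $\hat\theta_j$ for its estimate. The integers $p\ge3$ and $0\le s\le p/2$ and the strength $\kappa>0$ are known. The symbols $\lesssim$ and $\asymp$ hide constants that do not depend on $(p,s,\kappa)$. Define

$$
\psi(x)=\frac{\log(e+x)}{1+x},\qquad K=\frac{\log p}{\log\big(1+\sqrt{(\log p)/\kappa}\big)}. \tag{1}
$$

The function $\psi$ decreases from $1$ to $0$ on $[0,\infty)$.

### 2.2 Heterogeneity model

Unless stated otherwise, the $\theta_j$ are fixed parameters.

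- **A1. (Structural model):** $\Gamma_j^k=\beta_0\gamma_j^k+\alpha_j^k$, with $\theta_j\in[-1,1]^4$ and $|\beta_0|\le1$.
- **A2. (Sign concordance):** $\alpha_j^{\rm Tr}\alpha_j^{\rm Ou}\ge0$ for all but at most $s$ variants.

Condition A2 includes valid instruments, equal pleiotropy, and pleiotropy present in only one population. It restricts neither the link between $\gamma^{\rm Tr}$ and $\gamma^{\rm Ou}$ nor the link between $\alpha$ and $\gamma$. In the following sense, it is the only restriction that leaves the sizes of the direct effects free.

**Proposition 1.** *Let $\mathcal A\subset\mathbb R^2$ be a closed set of permitted pairs $(\alpha^{\rm Tr},\alpha^{\rm Ou})$ containing the diagonal. Suppose it is invariant under allele recoding $(x,y)\mapsto(-x,-y)$ and under positive rescaling of either coordinate. Then $\mathcal A=\{xy\ge0\}$ or $\mathcal A=\mathbb R^2$.*

### 2.3 MR with summary statistics

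We consider three increasingly strong conditions on the errors $\hat\theta_j-\theta_j$.

- **B1. (Arbitrary dependence):** Each of the $4p$ errors exceeds $x$ in absolute value with probability at most $2e^{-\kappa x^2/2}$, for all $x>0$. Their joint law is unrestricted.
- **B2. (Unknown covariance):** The errors of the $2p$ pairs $(\hat\gamma_j^k,\hat\Gamma_j^k)$ are independent and follow $\mathcal N(0,\Sigma^k/\kappa)$. The two matrices $\Sigma^k$ are unknown, with diagonal entries at most one.
- **B3. (Known covariance):** B2 holds and the $\Sigma^k$ are known.

Condition B1 permits any error dependence due to linkage disequilibrium or sample overlap. Condition B2 keeps the unknown within-cohort dependence that motivates MR-Wald.

Dividing the pair $(\gamma_j^k,\Gamma_j^k)$ by a positive number preserves both the structural equation and A2. Error covariances that are proportional across variants can therefore be standardized. On that scale, $\sqrt\kappa$ bounds the expected $z$-scores. For fixed effect sizes, $\kappa$ is proportional to the GWAS sample size.

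### 2.4 The Wald ratios

For a candidate effect $b\in[-1,1]$, define the residuals

$$
R_j^k(b)=\tfrac12(\Gamma_j^k-b\gamma_j^k),\qquad R_j(b)=\big(R_j^{\rm Tr}(b),R_j^{\rm Ou}(b)\big)\in[-1,1]^2.
$$

Call variant $j$ *discordant at $b$* if the product of its residuals is negative, and *concordant* otherwise. When $\gamma_j^{\rm Tr}\gamma_j^{\rm Ou}>0$, it is discordant exactly when $b$ lies strictly between its two Wald ratios. We measure the depth and frequency of discordance by

$$
d(x,y)=\min(|x|,|y|)\,\mathbb I(xy<0),\qquad D(b,h)=\frac1p\#\{j:d(R_j(b))>h\}.
$$

The function $d$ is the $\ell_\infty$ distance to $\{xy\ge0\}$, so it is 1-Lipschitz in that norm. Condition A2 says that $D(\beta_0,0)\le s/p$. We write $\hat R_j$ and $\hat D$ for the versions computed from $\hat\theta_j$.

## 3 Mendelian randomization with correlated pleiotropy

We first ask what infinitely many variants reveal.

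**Theorem 1 (Identification).** *Let the $\theta_j$ be i.i.d. from an unknown law $G$ satisfying A1 and $G(\alpha^{\rm Tr}\alpha^{\rm Ou}<0)\le\pi$, with $\pi$ known. Suppose B2 holds conditionally on the $\theta_j$, for any fixed $\kappa>0$.*

a. **Identified set.** *The effects compatible with the law of $\hat\theta_j$ are exactly*
$$
\mathcal B(G)=\big\{b\in[-1,1]:G\{R^{\rm Tr}(b)R^{\rm Ou}(b)<0\}\le\pi\big\}.
$$

b. **Point identification.** *Let $\pi=0$. Among the laws concordant at $\beta_0$, those with $\mathcal B(G)=\{\beta_0\}$ contain a dense $G_\delta$ set in the weak topology. If $G$ has this property, so does $wG+(1-w)G'$ for every $w\in(0,1]$ and every law $G'$ concordant at $\beta_0$.*

c. **Need for the fourth statistic.** *If $\hat\Gamma^{\rm Tr}$ is unobserved, the identified set is $[-1,1]$.*

By part (b), an arbitrarily small fraction of informative variants suffices. The others may all cluster at a wrong Wald ratio.

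For inference, fix $\epsilon\in(0,1/2)$ and define the MR-Sign set

$$
\mathcal C_1=\Big\{b\in[-1,1]:\hat D(b,\tau)\le\frac sp+q\Big\},\quad
\tau=\sqrt{\frac{2\log(e+\kappa)}{\kappa}},\quad q=\frac{8}{\epsilon(e+\kappa)}. \tag{2}
$$

Each variant is counted on at most two intervals of $b$, so $\mathcal C_1$ is found by sorting at most $4p$ endpoints. As a point estimate, we take the midpoint of the convex hull of the set, or zero if it is empty.

### 3.1 Theoretical guarantees

Coverage needs no further assumption. Precision does, because no variant is ever discordant when the two populations are identical.

- **A3. (Crossing):** For a constant $c>0$ and all $b\in[-1,1]$,
$$
p\,D(b,c|b-\beta_0|)\ge\lfloor cp|b-\beta_0|\rfloor.
$$

Thus a candidate at distance $u$ from $\beta_0$ is contradicted, to a depth of order $u$, by a fraction of order $u$ of the variants. Amplification produces this scaling.

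**Proposition 2.** *Let the $\theta_j$ be i.i.d. from a law $G$ satisfying A1.*

a. *Suppose that, for some $c_1\in(0,1]$ and all $b\in[-1,1]$,*
$$
G\{d(R(b))>c_1|b-\beta_0|\}\ge c_1|b-\beta_0|. \tag{3}
$$
*Then A3 holds with probability at least $1-\epsilon$, with $c$ depending only on $(c_1,\epsilon)$.*

b. *Condition (3) holds for some $c_1$ if $G$ has a mixture component of positive weight with three properties. Both $\gamma^k$ are at least a constant $g>0$. The bias $a=\alpha^{\rm Tr}/\gamma^{\rm Tr}$ has a density bounded away from zero on $[-2,2]$. Finally, $\alpha^{\rm Ou}/\gamma^{\rm Ou}=\lambda a$ with $\lambda\ge1+\eta$ for a constant $\eta>0$. The dependence among $(\gamma^{\rm Tr},\gamma^{\rm Ou},a,\lambda)$ is arbitrary.*

**Theorem 2 (MR-Sign under arbitrary dependence).** *Let*
$$
r_1=\frac{s+1}{p}+\sqrt{\psi(\kappa)}.
$$

a. **Coverage.** *Under A1, A2 and B1, with probability at least $1-\epsilon$, we have $\beta_0\in\mathcal C_1$, and $D(b,2\tau)\le s/p+2q$ for every $b\in\mathcal C_1$.*

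b. **Rate.** *If A3 also holds, then on the same event $\sup_{b\in\mathcal C_1}|b-\beta_0|\le Cr_1$, where $C$ depends only on $(c,\epsilon)$.*

c. **Optimality.** *There are absolute constants $c_0,c'>0$ such that, for $c\le c_0$, every estimator satisfies*
$$
\sup\mathbb P\big(|\hat\beta-\beta_0|\ge c'r_1\big)\ge\tfrac14,
$$
*where the supremum is over A1–A3 and B1. This remains true for centered errors that have known marginal laws and are independent across variants and populations.*

Applied to the midpoint, part (c) also shows that no confidence set with coverage above $3/4$ has a worst-case diameter of smaller order.

## 4 Weak instruments

Under B1, additional variants do not compensate for bounded $\kappa$. With Gaussian errors they do, because the *distribution* of the residuals can be learned even when individual signs cannot.

Let $\hat P_b$ be the empirical distribution of $\hat R_1(b),\ldots,\hat R_p(b)$, and let $N_v=\mathcal N(0,\operatorname{diag}(v))$. Under B2, put $\mathcal V(b)=[0,1/\kappa]^2$. Under B3, let $\mathcal V(b)$ contain only the true variance pair of $\hat R_j(b)$.

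Define $\mathcal C_2$ as the set of $b\in\mathcal C_1$ for which there are $v\in\mathcal V(b)$ and a probability measure $H$ on $[-1,1]^2$ such that $H(xy<0)\le s/p$ and

$$
\sup_A\big|\hat P_b(A)-(H*N_v)(A)\big|\le\Delta_p:=\frac{13\sqrt{\log(p+1)}+\sqrt{\log(1/\epsilon)}}{\sqrt p}. \tag{4}
$$

Here $A$ ranges over products of two intervals.

**Theorem 3 (MR-Sign with weak instruments).** *With $K$ as in (1), let*
$$
r_2=\frac{s+1}{p}+\sqrt{\psi(\kappa+K)},\qquad r_3=\frac{s+1}{p}+\psi(K).
$$

a. **Coverage.** *Under A1, A2 and either B2 or B3, $\beta_0\in\mathcal C_2$ on an event of probability at least $1-2\epsilon$.*

b. **Rates.** *If A3 also holds, then on that event $\sup_{b\in\mathcal C_2}|b-\beta_0|$ is at most $Cr_2$ under B2 and at most $Cr_3$ under B3. The constant $C$ depends only on $(c,\epsilon)$.*

c. **Optimality.** *Under A1–A3 with $c\le c_0$, and B3 with $\Sigma^k=I$, every estimator satisfies $\sup\mathbb P(|\hat\beta-\beta_0|\ge c'r_3)\ge1/4$.*

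d. **Consistency threshold.** *Assume A1–A3 with fixed $c\le c_0$, and let $p\to\infty$ and $s=o(p)$. Under B2, or under B3 with $\Sigma^k=I$, a uniformly consistent estimator exists if and only if $\log(1+1/\kappa)=o(\log p)$.*

Up to a constant, $K$ is the largest degree of a bounded polynomial whose average over the residuals can be estimated. For fixed $\kappa$, we have $K\sim2\log p/\log\log p$. The second terms of $r_2$ and $r_3$ are then of order $\log\log p/\sqrt{\log p}$ and $(\log\log p)^2/\log p$.

**Remark 1.** Part (d) accommodates four difficulties at once: heterogeneous populations, correlated pleiotropy in every variant, unknown within-cohort covariance, and bounded instrument strength. The cost is a logarithmic rate, which part (c) shows to be unavoidable.

## 5 Causal networks

So far the causal direction was known and the effect was shared. Now let $\vartheta_j^k\in\mathbb R^T$ collect the associations of variant $j$ with $T\ge2$ traits, and suppose that

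$$
\vartheta_j^k=B^k\vartheta_j^k+a_j^k,\qquad a_{ji}^{\rm Tr}a_{ji}^{\rm Ou}\ge0\quad(i=1,\ldots,T). \tag{5}
$$

Each $B^k$ is the coefficient matrix of a directed acyclic graph with unknown order. The coordinates of the direct effect $a_j^k$ may be arbitrarily dependent.

Call $\Lambda=\operatorname{diag}(\lambda_1,\ldots,\lambda_T)$, with all $\lambda_i>0$, an *amplification pattern* if, for every $a\in\mathbb R^T$, the pair $(a,\Lambda a)$ is a limit of positive multiples of support points of $(a^{\rm Tr},a^{\rm Ou})$.

For example, suppose that a positive fraction of variants have $a^{\rm Tr}$ with support containing a neighborhood of zero, and $a_i^{\rm Ou}=g_i(a_i^{\rm Tr})$ for continuous sign-preserving $g_i$ with $g_i'(0)>0$. Then $\operatorname{diag}\{g_i'(0)\}$ is a pattern. If the support contains all concordant pairs near zero, every positive diagonal matrix is one.

**Theorem 4 (Identification of networks).** *Let the direct effects in (5) be bounded and i.i.d. across variants. Let the errors be i.i.d. centered Gaussian vectors, independent of the effects, with unknown covariance.*

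a. **Common network.** *Suppose $B^{\rm Tr}=B^{\rm Ou}$ is imposed. If for each $i\ne i'$ some pattern has $\lambda_i\ne\lambda_{i'}$, the common matrix is identified within model (5).*

b. **Population-specific networks.** *If for each $i\ne i'$ the ratio $\lambda_i/\lambda_{i'}$ takes at least two values over the patterns, both $B^{\rm Tr}$ and $B^{\rm Ou}$ are identified within model (5).*

In part (b), the two populations need to share only the signs of their direct effects.

## 6 A numerical example

The following population limits are exact and involve no sampling error. Let $\beta_0=0$.

- Ninety percent of the variants act through a heritable confounder. They have $\gamma^{\rm Tr}=1/2$, $\gamma^{\rm Ou}=1/4$ and $\alpha^k=\gamma^k/2$.
- The rest have $\gamma^{\rm Tr}=\gamma^{\rm Ou}=1/4$ and Wald ratios $(a,2a)$, with $a$ uniform on $[-2,2]$.

Almost every instrument is invalid.

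| Method | Limit |
|---|---|
| Two-sample inverse-variance weighting | $9/37$ |
| MR-Wald | $9/19$ |
| Median or mode within either population | $1/2$ |
| Regression of $\Gamma^{\rm Ou}-\Gamma^{\rm Tr}$ on $\gamma^{\rm Ou}-\gamma^{\rm Tr}$ | $1/2$ |
| MR-Sign with $s=0$ | $0$ |

The discordant fraction at $b$ is $|b|/80$, which vanishes only at the truth. The example also shows the importance of $s$: the value $1/2$ is no longer excluded once $s/p\ge1/160$.

## 7 Discussion

With all four sets of summary statistics, population heterogeneity can take the place of valid instruments. Sign concordance is nevertheless a substantive assumption. It can fail when a variant acts through opposing pathways that are amplified differently, so $s$ should be varied in a sensitivity analysis. MR-Sign also complements existing methods: if all instruments are valid and their exposure effects keep their signs, it excludes nothing.

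Two theoretical limitations remain. Under B2 we determine the consistency threshold, but only bound the minimax rate between $r_3$ and $r_2$. The constants in Theorem 3 are also large, so it describes what is possible and does not establish good performance at current GWAS sizes. We have not studied finite-sample performance numerically.

---

# Supporting materials

Section S.1 proves the propositions, the identification theorems and the upper bound under B1. Section S.2 proves the Gaussian upper bounds, and Section S.3 the lower bounds. Throughout, $L=\log p>1$, and $Z,Z'$ are independent standard normal variables.

## S.1 Theoretical details

### S.1.1 Proof of Proposition 1

Rescaling $(1,1)$ and $(-1,-1)$ and taking the closure gives $\{xy\ge0\}$. If $\mathcal A$ contains one point with $xy<0$, rescaling and recoding give all such points. ∎

### S.1.2 Proof of Proposition 2

(a) Take $c\le c_1/3$. Condition A3 is vacuous when $|b-\beta_0|<1/(cp)$. Put $u_l=(1+c_1/2)^l/(cp)$ for $l\ge0$.

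At each grid point $\beta_0\pm u_l$ in $[-1,1]$, Chernoff's bound shows that at least $c_1pu_l/2$ variants have depth above $c_1u_l$, except with probability $e^{-c_1pu_l/8}$. The total failure probability is at most

$$
2\sum_{l\ge0}\exp\{-c_1(1+c_1/2)^l/(8c)\},
$$

which is below $\epsilon$ for small $c$.

Now let $u\in[u_l,u_{l+1})$. Since $d(R_j(b))$ is 1-Lipschitz in $b$, the same variants have depth above $c_1u_l/2\ge cu$ at $\beta_0\pm u$. Their number is at least $c_1pu_l/2\ge cpu$.

(b) We may assume $\eta\le1$. For $u=b-\beta_0\ne0$, the component has

$$
R(b)=\tfrac12\big(\gamma^{\rm Tr}(a-u),\ \gamma^{\rm Ou}(\lambda a-u)\big).
$$

If $a/u\in[1-\eta/4,1-\eta/8]$, then $a/u-1\le-\eta/8$ and $\lambda a/u-1\ge\eta/2$. The depth is then at least $g\eta|u|/16$. These values of $a$ form an interval of length $\eta|u|/8$ in $[-2,2]$, which gives (3). ∎

### S.1.3 Proof of Theorem 1

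(a) Let $\Omega$ be the error covariance. Because $\theta$ is bounded, for every $w\in\mathbb R^4$,

$$
w^\top\Omega w=\lim_{x\to\infty}2x^{-2}\log\mathbb E\exp(xw^\top\hat\theta).
$$

The observed law therefore determines $\Omega$. Dividing characteristic functions then determines $G$. Given $G$, a value $b$ is compatible exactly when the implied direct effects $2R^k(b)$ satisfy the sign restriction.

(b) The concordant laws are the probability measures on the compact set

$$
\Theta_0=\{\theta\in[-1,1]^4:R^{\rm Tr}(\beta_0)R^{\rm Ou}(\beta_0)\ge0\}.
$$

For each nonempty $U$ in a countable base of $\Theta_0$, the set $\{G:G(U)>0\}$ is weakly open and dense. By Baire's theorem, the laws with full support form a dense $G_\delta$.

For $u=b-\beta_0\ne0$, consider the point with $\gamma^k=1/8$, $\alpha^{\rm Tr}=0$ and $\alpha^{\rm Ou}=u/4$. It lies in $\Theta_0$ and has $R(b)=(-u,u)/16$. Discordance is an open condition, so every law with full support excludes $b$. Mixing with positive weight preserves positive probabilities, which proves the last claim.

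(c) Given $b$, replace the unobserved $\Gamma^{\rm Tr}$ by $b\gamma^{\rm Tr}$. Then $R^{\rm Tr}(b)=0$, and the observed law is unchanged. ∎

### S.1.4 Proof of Theorem 2 (a) and (b)

Call a variant noisy if one of its four errors exceeds $\tau$ in absolute value. This has probability at most $8e^{-\kappa\tau^2/2}=\epsilon q$. By Markov's inequality, the noisy fraction is at most $q$ with probability at least $1-\epsilon$.

Every other variant has $\|\hat R_j(b)-R_j(b)\|_\infty\le\tau$ for all $b$. Hence, for all $b$,

$$
D(b,2\tau)-q\le\hat D(b,\tau)\le D(b,0)+q,
$$

which proves (a).

Under A3, we have the implication

$$
D(b,h)\le w\quad\Longrightarrow\quad|b-\beta_0|\le c^{-1}\max(h,\ w+1/p). \tag{S1}
$$

Indeed, if $c|b-\beta_0|\ge h$, then $cp|b-\beta_0|-1\le pD(b,h)\le pw$.

For $\kappa\ge1$, both $\tau$ and $q$ are $\lesssim\sqrt{\psi(\kappa)}$, so (S1) gives (b). For $\kappa<1$, the rate $r_1$ is bounded below, and $|b-\beta_0|\le2$ suffices. ∎

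### S.1.5 Proof of Theorem 4

As in Theorem 1(a), the law of $(\vartheta^{\rm Tr},\vartheta^{\rm Ou})$ is identified. Let $\tilde B^k$ be acyclic matrices giving another representation (5). Fix a row index, and let $u^k\ne0$ be that row of $(I-\tilde B^k)(I-B^k)^{-1}$, written as a column.

Concordance gives $\langle u^{\rm Tr},a^{\rm Tr}\rangle\langle u^{\rm Ou},a^{\rm Ou}\rangle\ge0$ on the support. By scaling and continuity, every pattern satisfies

$$
\langle u^{\rm Tr},a\rangle\langle\Lambda u^{\rm Ou},a\rangle\ge0\qquad\text{for all }a\in\mathbb R^T.
$$

Two linearly independent forms can take the values $(1,-1)$. Thus $\Lambda u^{\rm Ou}$ is a positive multiple of $u^{\rm Tr}$, and the two vectors $u^k$ have the same nonzero coordinates. If $i\ne i'$ were both among them, every pattern would have

$$
\frac{\lambda_i}{\lambda_{i'}}=\frac{u_i^{\rm Tr}u_{i'}^{\rm Ou}}{u_{i'}^{\rm Tr}u_i^{\rm Ou}}.
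$$

This contradicts the condition in (b). In (a), the two vectors coincide and the right side equals one, again a contradiction.

Each row $i$ of $I-\tilde B^k$ is therefore a multiple of some row $\sigma(i)$ of $I-B^k$, and invertibility makes $\sigma$ a permutation. We finish as in Shimizu et al. (2006). The unit diagonal forces $(I-B^k)_{\sigma(i),i}\ne0$, so a nontrivial cycle of $\sigma$ would be a directed cycle of $B^k$. Hence $\sigma$ is the identity, and all the multiples equal one. ∎

## S.2 Upper bounds for weak instruments

### S.2.1 Three lemmas

The first lemma is a standard approximation of a step function; see Eremenko and Yuditskii (2007) for sharp results.

**Lemma S1.** *For $0<h\le1/4$, there is a polynomial $Q$ of degree at most $17h^{-1}\log(1/h)$, with $0\le Q\le1$ on $[-2,2]$, such that*
$$
F(x,y)=Q(x)Q(-y)+Q(-x)Q(y)
$$
*satisfies the following on $[-2,2]^2$: $0\le F\le2$; $F\le2h$ where $d\le h$; and $F\ge9/16$ where $d\ge3h$.*

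*Proof.* Let $n=\lceil4h^{-1}\log(1/h)\rceil$, let $T_n$ be the Chebyshev polynomial, and put

$$
W(x)=T_n^2\Big(1+\frac{h^2-(x-2h)^2}{4}\Big),\qquad Q(x)=\frac{\int_{-2}^xW}{\int_{-2}^2W}.
$$

The degree of $Q$ is $4n+1\le17h^{-1}\log(1/h)$.

On $[-2,2]\setminus(h,3h)$, the argument of $T_n$ lies in $[-1,1]$, so $W\le1$. For $|x-2h|\le h/2$, the argument is at least $1+3h^2/16\ge\cosh(h/2)$, so $W\ge e^{nh}/4\ge h^{-4}/4$.

The share of the integral outside $(h,3h)$ is therefore at most $16h^3\le h$. Thus $Q\le h$ on $[-2,h]$ and $Q\ge3/4$ on $[3h,2]$. The claims about $F$ follow. ∎

**Lemma S2.** *If $P$ has degree at most $m$ and $|P|\le1$ on $[-2,2]$, then $|P(x+\zeta)|\le(1+2|\zeta|)^m$ for $x\in[-1,1]$ and $\zeta\in\mathbb C$.*

*Proof.* Write $x+\zeta=w+1/w$ with $|w|\ge1$. The maximum principle applied to $w^{-m}P(w+1/w)$ gives $|P(x+\zeta)|\le|w|^m$.

Write $x=w_0+\bar w_0$ with $|w_0|=1$ and $\arg w_0\in[\pi/3,2\pi/3]$. Then $\zeta=(w-w_0)(w-\bar w_0)/w$. One of $w_0,\bar w_0$ makes an angle of at least $\pi/3$ with $w$, so its factor has modulus at least $\sqrt3|w|/2$. The other factor has modulus at least $|w|-1$. Hence $|w|\le1+2|\zeta|$. ∎

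**Lemma S3.** *Let $1\le m\le\min(K/64,p^{1/32})$. Let $P_1,P_2$ be real polynomials of degree at most $m$, bounded by one on $[-2,2]$. Let $H,H'$ be probability measures on $[-1,1]^2$, let $v,v'\in[0,1/\kappa]^2$, and let $u$ be their coordinatewise minimum. Suppose that $\mu=H*N_v$ and $\mu'=H'*N_{v'}$ differ by at most $2\Delta_p$ on every product of intervals. Then, for $p\ge p_0(\epsilon)$,*
$$
\Big|\int P_1(x)P_2(y)\,d\big(H*N_{v-u}-H'*N_{v'-u}\big)\Big|\le p^{-1/9}.
$$

*Proof.* Define the real polynomials $\tilde P_l(x)=\mathbb EP_l(x+i\sqrt{u_l}Z)$ and put $f(x,y)=\tilde P_1(x)\tilde P_2(y)$. Since $\mathbb E(Z'+iZ)^n=0$ for $n\ge1$, we have $\mathbb E\tilde P_l(x+\sqrt{u_l}Z')=P_l(x)$. The integral in the lemma therefore equals $\int f\,d(\mu-\mu')$.

By (1) and concavity, for $r\ge0$,

$$
\log(1+r/\sqrt\kappa)\le\max(1,r/\sqrt L)\,L/K\le(L+r^2)/K.
$$

Together with Lemma S2 and $1+2|\zeta|\le(1+|\zeta|)^2$, this gives $|P_l(x+\zeta)|\le p^{1/32}e^{\kappa|\zeta|^2/32}$ for $|x|\le1$. Consequently,

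$$
|\tilde P_l(x+y)|\le2p^{1/32}e^{\kappa y^2/32}\qquad(|x|\le1,\ y\in\mathbb R). \tag{S2}
$$

Let $J=[-1-2\sqrt{L/\kappa},\,1+2\sqrt{L/\kappa}]$. On $J$ we have $|\tilde P_l|\le U:=2p^{5/32}$, and

$$
\tilde P_l=\int_0^U\{\mathbb I(\tilde P_l>z)-\mathbb I(\tilde P_l<-z)\}\,dz.
$$

Each level set is a union of at most $m+1$ intervals. Thus

$$
\Big|\int_{J^2}f\,d(\mu-\mu')\Big|\le2\Delta_p\{2(m+1)U\}^2\lesssim p^{-1/8}\sqrt L.
$$

Both $\mu$ and $\mu'$ give the complement of $J^2$ mass at most $4p^{-2}$. By (S2), the second moment of $f$ under either measure is $\lesssim p^{1/8}$. By the Cauchy–Schwarz inequality, the complement contributes $\lesssim p^{-15/16}$. ∎

### S.2.2 Proof of Theorem 3 (a)

Let $H_b$ be the empirical distribution of the true residuals, and let $v(b)\in\mathcal V(b)$ be the true variance pair. Then $\mathbb E\hat P_b=H_b*N_{v(b)}$.

Each set $\{\theta:R(b)\in A\}$ is an intersection of at most four half-spaces in $\mathbb R^4$. By Sauer's lemma, these sets pick out at most $(p+1)^{20}$ subsets of any $p$ points. Symmetrization and the sub-Gaussian maximal inequality give

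$$
\mathbb E\sup_{b,A}\big|\hat P_b(A)-(H_b*N_{v(b)})(A)\big|\le2\sqrt{\frac{2\log\{2(p+1)^{20}\}}p}\le13\sqrt{\frac{\log(p+1)}p}.
$$

By the bounded differences inequality, the supremum is at most $\Delta_p$ with probability at least $1-\epsilon$. Intersect this event with that of Theorem 2(a). Then $\beta_0\in\mathcal C_1$, and the pair $(H_{\beta_0},v(\beta_0))$ satisfies the conditions defining $\mathcal C_2$. ∎

### S.2.3 Proof of Theorem 3 (b)

Work on the event just constructed. For $b\in\mathcal C_2$, let $(H,v')$ be a pair as in (4). Lemma S3 applies to $(H_b,v(b))$ and $(H,v')$.

Let $m$ be the largest even integer not exceeding $\min(K/64,p^{1/32})$. Two consequences of (1) will be used:

$$
\kappa\ge4L\ \Rightarrow\ \sqrt{\kappa L}\le K\le2\sqrt{\kappa L}\le\kappa;\qquad
\kappa<4L\ \Rightarrow\ K<2.5L<64p^{1/32}. \tag{S3}
$$

*Known covariance.* First suppose $K>64p^{1/32}$. By (S3), $\kappa\ge4L$ and $\psi(K)\gtrsim\sqrt{L/\kappa}$. This dominates $\sqrt{\psi(\kappa)}$ when $\kappa\le p^4$. When $\kappa>p^4$, we have $\sqrt{\psi(\kappa)}\lesssim1/p$. Hence $r_1\lesssim r_3$, and Theorem 2(b) suffices.

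Now suppose $K\le64p^{1/32}$. If $m$ is below a constant depending on $\epsilon$, then $K$ is bounded and the claim is trivial. So assume $m$ is large, which also ensures $p\ge p_0(\epsilon)$.

Take $h=17m^{-1}\log m\asymp\psi(K)$ in Lemma S1, so that $\deg Q\le m$. Since $v'=v(b)$, applying Lemma S3 to the two terms of $F$ gives

$$
\tfrac12D(b,3h)\le\int F\,dH_b\le\int F\,dH+2p^{-1/9}\le\frac{2s}p+4h.
$$

The bound $Cr_3$ follows from (S1).

*Unknown covariance.* If $K\le\kappa$, then $r_1\lesssim r_2$ and Theorem 2(b) suffices. Otherwise (S3) gives $K<2.5L$. As before, we may assume $m$ is large. Then $m\asymp\kappa+K$ and $2^m\le p^{1/9}$.

We first compare the variances. Let $\delta$ be the absolute difference between $v(b)$ and $v'$ in one coordinate. Apply Lemma S3 with $(x/2)^m$ in that coordinate and the constant $1$ in the other.

Under one of the two measures, this coordinate has no remaining noise, so its $m$th moment is at most one. Under the other, it has added Gaussian noise of variance $\delta$, so its $m$th moment is at least $\delta^{m/2}(m-1)!!$. Therefore

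$$
\{\delta m/(2e)\}^{m/2}\le\delta^{m/2}(m-1)!!\le1+2^mp^{-1/9}\le2,
$$

and $\delta\le12/m$.

Next take $h=6\sqrt{(\log m)/m}$ in Lemma S1. The degree $m'$ of $Q$ is at most $2\sqrt{m\log m}\le m$. Let $\eta\sim N_w$ for any $w\in[0,12/m]^2$, and put $\bar F(z)=\mathbb EF(z+\eta)$ for $z\in[-1,1]^2$.

We have $\mathbb P(\|\eta\|_\infty>h)\le4m^{-3/2}$ and $\mathbb P(\|\eta\|_\infty>1)\le4e^{-m/24}$. Lemma S2 gives $|F(z+\eta)|\le2\exp(2m'\|\eta\|_1)$. By the Cauchy–Schwarz inequality, for large $m$,

$$
\mathbb E\{|F(z+\eta)|\,\mathbb I(\|\eta\|_\infty>1)\}\le8\exp\Big(\frac{96m'^2}{m}-\frac m{48}\Big)\le h.
$$

Combining these bounds with Lemma S1 shows that, for large $m$ and uniformly in $w$,

$$
-h\le\bar F\le3,\qquad\bar F\le4h\ \text{ where }d=0,\qquad\bar F\ge\tfrac12\ \text{ where }d\ge4h.
$$

Both remaining variance pairs in Lemma S3 lie in $[0,12/m]^2$. That lemma now yields

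$$
\tfrac12D(b,4h)-h\le\frac{3s}p+4h+2p^{-1/9}.
$$

Thus $D(b,4h)\le6s/p+14h$, and (S1) gives the bound $Cr_2$. ∎

## S.3 Lower bounds

### S.3.1 A common construction

Fix $0<t\le1/100$, and put $\beta_1=1/2$ and $\beta_2=1/2+t$. By *the variant with ratios $z\in\mathbb R^2$*, we mean the one with $\gamma^{\rm Tr}=\gamma^{\rm Ou}=1/4$ and $(\Gamma^{\rm Tr},\Gamma^{\rm Ou})=z/4$.

The variant with ratios $(\beta+a,\beta+2a)$ has $R(\beta+u)=(a-u,2a-u)/8$. It is concordant at $\beta$, and

$$
a/u\in(0.6,0.8)\quad\Longrightarrow\quad d(R(\beta+u))>|u|/40. \tag{S4}
$$

A *background* variant has ratios $(\beta_1+a,\beta_1+2a)$, where $a$ is drawn uniformly from $[-3/2,1/2]$ and reset to zero if it falls in $(0,t)$. It is concordant at both $\beta_1$ and $\beta_2$.

If $b\in[-1,1]$ and $|b-\beta_i|\ge3t$, then $u=b-\beta_1$ satisfies $|u|\ge\frac23|b-\beta_i|\ge2t$. The interval of $a$ in (S4) then avoids $(0,t)$ and has length at least $2|b-\beta_i|/15$. So a background variant has depth above $|b-\beta_i|/60$ with probability at least $|b-\beta_i|/15$.

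**Lemma S4.** *For $i=1,2$, suppose there are a law $S_i$ on $[-1,1]^4$ and a permitted single-variant error law such that:*

1. *$S_i$ is concordant at $\beta_i$;*
2. *$S_i$ satisfies (3) with $\beta_0=\beta_i$ and an absolute constant, for $|b-\beta_i|\le3t$;*
3. *the two resulting laws of $\hat\theta$ are within $1/(50p)$ in total variation.*

*Then, for $c$ below an absolute constant, every estimator has $\sup\mathbb P(|\hat\beta-\beta_0|\ge t/2)\ge1/4$.*

*Proof.* Under hypothesis $i$, generate the variants independently. With probability $1/2$, use $S_i$ and its error law. Otherwise use a background variant, with a permitted error law common to both hypotheses.

The mixture satisfies (3) for all $b$, with an absolute constant. By Proposition 2(a), A3 holds with probability at least $0.99$ when $c$ is small enough. Conditions A1 and A2 hold almost surely.

The two data laws are within $0.01$ in total variation. The events $\{|\hat\beta-\beta_i|<t/2\}$ are disjoint, so under one hypothesis the error is at least $t/2$ with probability at least $0.495$. Condition on the effects and variant types, and discard the configurations violating A3. Some fixed admissible configuration then has error probability at least $0.485$. ∎

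Each rate is a sum of two terms, so it suffices to prove a lower bound for each term separately.

### S.3.2 The term $(s+1)/p$

Take $t=(s+1)/(100p)$ and $c\le1/60$. Give $s$ variants $\gamma^k=0$ and $(\Gamma^{\rm Tr},\Gamma^{\rm Ou})=(1,-1)$. These have depth $1/2$ at every $b$. Let the others be background variants, with $a$ taken, before resetting, at the midpoints of $p-s$ equal subintervals of $[-3/2,1/2]$. The spacing is at most $4/p$.

Condition A2 holds at both $\beta_i$. To check A3, write $w=|b-\beta_i|$.

- If $cpw<s+1$, the first $s$ variants suffice.
- Otherwise $w\ge3t$ and $cpw\ge1$. At least $pw/30-1\ge cpw$ background variants then have depth above $w/60\ge cw$.

The same $\theta_1,\ldots,\theta_p$ thus satisfy A1–A3 for both causal effects. For any error law, every estimator misses one of them by at least $t/2$ with probability at least $1/2$.

### S.3.3 Proof of Theorem 2 (c)

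Take $t=\sqrt{\psi(\kappa)}/100$, and number the populations $k=1,2$. Let $\xi_1,\xi_1',\xi_2,\xi_2'$ be independent $\mathcal N(0,1/(1+\kappa))$ variables, clipped to $[-1/4,1/4]$. Under both hypotheses, the observation is

$$
(\hat\gamma^k,\hat\Gamma^k)=\tfrac12(1,\beta_k)+\xi_k(1,\beta_k)+\xi_k'(1,-\beta_k).
$$

Under hypothesis $i$, the error is the third term in population $i$ and the second term in the other population. The remaining terms form the true effect, which defines $S_i$.

The errors are independent of the effects and satisfy B1. They are centered and have the same marginal laws under both hypotheses. Background variants receive errors distributed as $\xi_k(1,\beta_k)$, which have those marginals too. Condition 3 of Lemma S4 holds with distance zero. Condition 1 holds because $R^i(\beta_i)=0$.

For condition 2, let $b=\beta_i+u$ with $0<|u|\le3t$. The residual $R^i(b)=-u(1/2+\xi_i)/2$ has the sign of $-u$ and modulus at least $|u|/8$. For $k\ne i$,

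$$
R^k(b)=\tfrac14(\beta_k-b)-\tfrac12\xi_k'(\beta_k+b),
$$

where $|\beta_k-b|\le4t$ and $\beta_k+b\ge0.97$. On the event $-\operatorname{sign}(u)\xi_k'\ge4t$, we get $\operatorname{sign}(u)R^k(b)\ge0.9t$, so the depth is at least $|u|/8$.

With $z=\sqrt{\log(e+\kappa)}/25$, this event has probability

$$
\mathbb P(Z\ge z)\ge(2\pi)^{-1/2}e^{-1-z^2}\ge\tfrac17(e+\kappa)^{-1/625}\gtrsim t\ge|u|/3.
$$

Lemma S4 and Section S.3.2 complete the proof. ∎

### S.3.4 Proof of Theorem 3 (c)

If $\kappa>p^4$, then $K\ge p^2$ and $\psi(K)\lesssim1/p$, so Section S.3.2 suffices. Assume $\kappa\le p^4$, and put

$$
M=\lceil8K\rceil+2,\qquad t=\frac{\log M}{100M}\asymp\psi(K),\qquad J=\{y:8t\le|y|\le1\}.
$$

*Step 1: a signed measure.* Let $P$ have degree at most $M$, with $|P|\le1$ on $J$. Its even part is a polynomial in $y^2$ of degree at most $M/2$, bounded by one for $y^2\in[64t^2,1]$. By the extremal growth property of Chebyshev polynomials,

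$$
|P(0)|\le T_{\lfloor M/2\rfloor}\Big(\frac{1+64t^2}{1-64t^2}\Big)\le\Big(\frac{1+8t}{1-8t}\Big)^{M/2}\le e^{16Mt}=M^{0.16}.
$$

The Hahn–Banach and Riesz theorems give a signed measure $\lambda$ on $J$ with total variation norm $\|\lambda\|\le M^{0.16}$ and $\int P\,d\lambda=P(0)$ for every $P$ of degree at most $M$. Note that $t(1+\|\lambda\|)\le1$.

*Step 2: the two laws.* We describe variants by their ratios. Let $\nu_i$ be the law of $(\beta_i+a,\beta_i+2a)$, with $a$ uniform on $[-3t,3t]$. Let $\lambda$ act by the diagonal shifts $(y,y)$, and put $\omega=t(\nu_1-\nu_2)*\lambda$.

On the support of $\omega$, the two ratios are either both at least $\beta_2$ or both at most $\beta_1$. These variants are concordant at both values, and their ratios are bounded by two. The positive and negative parts $\omega^\pm$ have equal mass, at most $t\|\lambda\|$. For a common $w\ge0$, therefore,

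$$
S_1=t\nu_1+\omega^-+w\delta_{(0,0)},\qquad S_2=t\nu_2+\omega^++w\delta_{(0,0)}
$$

are probability measures satisfying condition 1 of Lemma S4. By (S4), for $0<|u|\le3t$, the part $t\nu_i$ gives mass at least $|u|/30$ to depths above $|u|/40$ at $\beta_i+u$. This is condition 2.

*Step 3: total variation.* We have $S_1-S_2=t(\nu_1-\nu_2)*(\delta_0-\lambda)$. Fix a measurable $f$ with $|f|\le1$ and a ratio pair $z$. Let $g(y)$ be the expectation of $f(\hat\theta)$ for the variant with ratios $z+(y,y)$. As a Gaussian convolution, $g$ extends to an entire function with $|g(y)|\le\exp\{\kappa(\operatorname{Im}y)^2/2\}$.

We use Bernstein's theorem (Trefethen, 2013, Theorem 8.2). Suppose a function is analytic and bounded by $U$ inside the ellipse with foci $\pm1$ and semiaxis sum $\varrho>1$. Then, uniformly on $[-1,1]$, it is within $2U\varrho^{-M}/(\varrho-1)$ of a polynomial of degree at most $M$.

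Take $\varrho=1+\sqrt{L/\kappa}$. On this ellipse $|\operatorname{Im}y|\le\varrho-1$, so we may take $U=\sqrt p$. The approximation error is at most

$$
2\sqrt{\kappa/L}\;p^{1/2-M/K}\le2p^{-11/2}.
$$

The measure $\delta_0-\lambda$ annihilates the approximating polynomial. Hence the expectations of $f$ under the two hypotheses differ by at most $2t(1+\|\lambda\|)\cdot2p^{-11/2}$. The total variation distance is thus at most $2p^{-11/2}\le1/(50p)$, which is condition 3. Lemma S4 and Section S.3.2 complete the proof. ∎

### S.3.5 Proof of Theorem 3 (d)

We have

$$
\tfrac12\log(1+1/\kappa)\le\log\big(1+\sqrt{L/\kappa}\big)\le\log(1+\sqrt L)+\tfrac12\log(1+1/\kappa).
$$

Thus $K\to\infty$ exactly when $\log(1+1/\kappa)=o(L)$. In that case $r_2$ and $r_3$ tend to zero. The midpoint estimator based on $\mathcal C_2$ is then uniformly consistent if $\epsilon\to0$ slowly enough.

Otherwise $K$ is bounded along a subsequence, and part (c) rules out uniform consistency. Its model with $\Sigma^k=I$ is contained in B2, so the conclusion holds in both cases. ∎
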